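\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{Definition}{Definition}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Example}[Definition]{Example}
\newtheorem{Assumption}[Definition]{Assumption}
\newtheorem{Corollary}[Definition]{Corollary}
\newenvironment{Proof}{\noindent\emph{Proof:}}{\hfill$\square$\medskip}

\newcommand{\E}{\operatorname{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\Hin}{\mathbf{H}_{\mathrm{in}}}
\newcommand{\vo}{\boldsymbol{\omega}}
\newcommand{\vg}{\boldsymbol{\gamma}}
\newcommand{\wcol}{w_{\mathrm{col}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Cost in Rate of Approaching the Row-Weight\\
Bound for Linear Programming Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
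\maketitle

\begin{abstract}
Vontobel and Koetter showed that parity-check matrices of row weight $w$ have
linear programming decoding threshold at most $1/w$ on the binary symmetric
channel. For every fixed $w\ge3$, with redundant rows allowed, we show that the
largest rate at which one can decode at cross-over probability $1/w-\Delta$, for
small $\Delta>0$, is within a constant factor of the largest rate of a binary
linear code with locality $w-1$ and availability $\lceil\ln(1/\Delta)\rceil$. In
particular, for $w=3$ and $w=4$ the best threshold at rate $R\to0$ is
$1/w-\exp(-\Theta(R^{-1}\ln^{w-2}(1/R)))$. Regular matrices attain this order,
with a column weight that depends on $\Delta$ but not on the block length. On
every binary-input memoryless symmetric channel other than an erasure channel,
the strict form of the Vontobel--Koetter condition is necessary and sufficient
for some family of row weight $w$ and positive rate to be decoded reliably.
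\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear programming (LP) decoding~\cite{FWK} is known to have a positive noise
threshold for many families of low-density parity-check (LDPC) codes. In the
other direction, Vontobel and Koetter~\cite{VK} proved that regular matrices of
row weight $w$ can be decoded reliably only if the log-likelihood ratio $\Gamma$
of the channel satisfies
\begin{align}
 \delta\triangleq\E[\Gamma^+]-(w-1)\E[\Gamma^-]\ge0. \label{eq:margin}
\end{align}
We call $\delta$ the \emph{margin}. On the binary symmetric channel (BSC) the
condition reads $\varepsilon\le1/w$. They stressed that the column weight does
not enter, and illustrated this with the matrix of all rows of weight $w$, whose
code has at most two words. They also improved the bound for given column weight
and girth at least six.

This paper determines how far the bound can be improved when the \emph{rate} is
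given instead. Fix $w\ge3$, and let $A_w(t)$ be the supremum of the rates of
binary linear codes in which every coordinate has $t$ disjoint repair groups of
size $w-1$. Our results are the following.
\begin{itemize}
\item For a small margin $\delta>0$, the largest rate at which LP decoding with
row weight $w$ is reliable is $\Theta(A_w(\lceil\ln(1/\delta)\rceil))$. This
holds under a mild condition on $\Gamma$ that covers the BSC and the Gaussian
channel (Ths.~\ref{th:converse} and~\ref{th:achieve}). So the best BSC threshold
tends to $1/w$ faster than exponentially in $1/R$, and for $w=3,4$ we find the
order of the exponent (Cor.~\ref{cor:bsc}).
\item On any symmetric channel other than an erasure channel, some positive rate
is attainable if and only if $\delta>0$ (Cor.~\ref{cor:iff}).
\item On the BSC with $\varepsilon=1/w$, there are codes of length $n$ and
dimension $\Omega(n/\ln n)$ for which, with probability tending to one, the
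decoder succeeds exactly when fewer than $n/w$ bits are flipped. For $w=3,4$ the
largest such dimension has order $n(\ln\ln n)^{w-2}/\ln n$
(Th.~\ref{th:critical}).
\end{itemize}
The upper bounds need no assumption on column weights or girth. The
constructions are extremal examples rather than practical codes: they have
four-cycles, many redundant and repeated rows, and coordinates that are repeated
or identically zero.

Earlier threshold guarantees rest on expansion~\cite{FMSSW,DDKW} or on large
girth~\cite{KV,ADS,HE}. For instance, \cite{ADS} gives $0.05$ for $(3,6)$-regular
codes, where $1/w=1/6$. Bazzi and Audah~\cite{BA} stated the bound $1/w$ in terms
of the minimum row weight and found conditions under which redundant rows do not
raise the threshold. Ghazi and Lee~\cite{GL} extended a bound of order $1/w$ to
LP and semidefinite hierarchies on random LDPC codes. The quantity $A_w(t)$ comes
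from distributed storage~\cite{TBF}, and disjoint repair groups were used
in~\cite{LSW} for majority-logic decoding of random errors. We are not aware of
earlier work that relates $A_w(t)$ to LP decoding thresholds.

Sec.~\ref{sec:prelim} collects what we need about LP decoding and availability.
Sec.~\ref{sec:converse} proves the upper bound on the rate,
Sec.~\ref{sec:construct} gives the matching construction, and
Sec.~\ref{sec:consequences} draws the consequences.

We write $x^+=\max(x,0)$, $x^-=\max(-x,0)$, and
$\omega(\set S)=\sum_{u\in\set S}\omega_u$. For a random variable,
$\|X\|_r=(\E|X|^r)^{1/r}$. A \emph{$w$-matrix} is a binary parity-check matrix
all of whose rows have weight $w$, and rows are identified with their supports.
Its rate is the actual rate of its code. A \emph{family} is a sequence of
matrices whose lengths $n$ tend to infinity, and a bound on its rate refers to
every member. Throughout, $w\ge3$ and $\nu\triangleq\min(w-2,2)$. The letters
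$c,C$ denote positive constants that may change from line to line and depend
only on $w$ and on the parameter $a$ of Def.~\ref{def:tame}.

\section{LP Decoding and Availability}
\label{sec:prelim}

\begin{Assumption}
Channels are binary-input, memoryless and output-symmetric, and the all-zeros
word is sent. The decoder therefore receives a vector $\vg$ of independent
copies of $\Gamma$, where $\E e^{-\Gamma}\le1$. We assume $\Pr(\Gamma<0)>0$,
which excludes only the erasure channels. Ties count as decoding errors.
\end{Assumption}

The fundamental cone $\set K(\mH)$ consists of the vectors $\vo\ge\mathbf 0$ with
\begin{align*}
 \omega_u\le\omega(\set J\setminus\{u\})
 \quad\text{for all rows $\set J$ and all $u\in\set J$}.
\end{align*}
The LP decoder succeeds if and only if $\ip\vg\vo>0$ for every nonzero
$\vo\in\set K(\mH)$, see~\cite{FWK,VK}. Success is preserved when rows are added
to $\mH$ or entries of $\vg$ are increased. Put
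\begin{align*}
 V(\vg)\triangleq\sum_u\bigl(\gamma_u^+-(w-1)\gamma_u^-\bigr).
\end{align*}
This is the cost of the vector that equals $w-1$ where $\gamma_u<0$ and $1$
elsewhere. That vector lies in the cone of every $w$-matrix, so success requires
$V(\vg)>0$. This is the argument of~\cite{VK} for~\eqref{eq:margin}.

\begin{Definition}
\label{def:tame}
Let $0<a<1$. A real random variable $\Gamma$ is \emph{$a$-tame} if
$\Pr(\Gamma\le-a)\ge a$ and $\E e^{a|\Gamma|}\le1/a$. For $\delta>0$ let
$t_\delta\triangleq\lceil\ln(1+1/\delta)\rceil$.
\end{Definition}

\begin{Example}
\label{ex:channels}
The BSC has margin $(1-w\varepsilon)\ln\frac{1-\varepsilon}{\varepsilon}$. For
$\frac1{2w}\le\varepsilon\le\frac1w$ this has order $1/w-\varepsilon$, and
$\Gamma$ is $a$-tame with $a$ depending only on $w$.

On the Gaussian channel with signal-to-noise ratio $x^2$ we have
$\Gamma=2x(x+X)$ with $X$ standard normal. The function $\delta/(2x)$ is negative
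near $x=0$ and has slope between $1$ and $w-1$, so it has a unique zero $x_w>0$.
Near $x_w$ the margin has order $x-x_w$, and again a single $a$ will do.
\end{Example}

\begin{Definition}
A \emph{repair group} of a coordinate $i$ of a binary linear code is a set of
$w-1$ other coordinates whose sum equals coordinate $i$ in every codeword. The
code has \emph{availability} $t$ if every coordinate has $t$ pairwise disjoint
repair groups. The supremum of the rates of such codes, over all lengths, is
$A_w(t)$.
\end{Definition}

\begin{Lemma}
\label{lem:A}
Let $t,K\ge1$ be integers.
\begin{itemize}
\item[(a)] $A_w$ is non-increasing, and $A_w(t)\le K A_w(Kt)$.
\item[(b)] Some code of length at most $Ct$ has availability $t$ and rate at
least $c(\ln 2t)^\nu/t$.
\item[(c)] $A_w(t)\le(t+1)^{-1/(w-1)}$.
\item[(d)] $A_w(t)\le C(\ln2t)^{w-2}/t$ for $w=3,4$.
\end{itemize}
\end{Lemma}

\begin{Proof}
For (a), repeat every coordinate $K$ times.

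For (b) we use two standard codes, with the least $m\ge2$ that gives
availability $t$. For $w=3$, the simplex code has length $2^m-1$, dimension $m$
and availability $2^{m-1}-1$. For $w=4$, take the functions
$\operatorname{Tr}(\sum_{i<j}q_{ij}x_ix_j)$ from $\F_4^m$ to $\F_2$, with
$q_{ij}\in\F_4$. They form a code of dimension $m(m-1)$ and sum to zero on every
affine line, so the availability is $(4^m-1)/3$. For $w>4$, append $wt$ zero
coordinates to this code. They pad the existing groups and repair one another.

Part (c) is the rate bound of Tamo, Barg and Frolov~\cite{TBF}. Part (d) for
$w=3$ is due to Ben-Sasson and Viderman~\cite{BSV}; see
also~\cite[Cor.~2.2]{IS}. The appendix contains a proof for $w=4$.
\end{Proof}

Part (d) is used only to make the results for $w=3,4$ explicit.

\section{Availability-Based Bounds on the Rate}
\label{sec:converse}

If all rows through a coordinate can be blocked by a few channel errors, the
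vector of~\cite{VK} can be raised at that coordinate. A code of rate well above
$A_w(t)$ has many coordinates of this kind.

\begin{Lemma}
\label{lem:raise}
Let $\E|\Gamma|<\infty$ and $\Pr(\Gamma\le-a)\ge a$. There is an integer
$b=b(w,a)\ge1$ with the following property. Consider a family of $w$-matrices of
rate at least $3A_w(t)$, where $1\le t=t(n)\le(\ln n)/(5b)$. With probability
tending to one, some nonzero $\vo\in\set K(\mH)$ satisfies
\begin{align*}
 \ip\vg\vo\le V(\vg)-e^{-bt}n.
\end{align*}
\end{Lemma}

\begin{Proof}
By Lemma~\ref{lem:A}(b) we can choose $b$ so that
$A_w(t)a^{wt}\ge2e^{-bt}$ for all $t\ge1$.

Let $\set E$ be the set of coordinates $u$ that do not lie in $t$ rows meeting
pairwise only in $u$. Take the subcode that vanishes on $\set E$ and append $wt$
zero coordinates. The result has availability $t$. For large $n$ this gives
$3A_w(t)n-|\set E|\le A_w(t)(n+wt)\le2A_w(t)n$, and so
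$|\set E|\ge A_w(t)n$.

For $u\in\set E$, take a maximal collection of rows through $u$ that meet
pairwise only in $u$, and let $\set T_u$ be their union without $u$. Every row
through $u$ meets $\set T_u$, and $|\set T_u|\le(w-1)(t-1)\le wt-2$. Let
$\set Y$ be the set of coordinates that lie in more than $n^{1/4}$ of the sets
$\set T_u$. Then $|\set Y|\le wtn^{3/4}$.

Put $\xi_u=1$ if $u\in\set E$ and all entries of $\vg$ on
$\{u\}\cup(\set T_u\setminus\set Y)$ are at most $-a$, and $\xi_u=0$ otherwise.
Define
\begin{align*}
 \omega_u\triangleq\xi_u+
 \begin{cases}
  w-1&\text{if $\gamma_u<0$ or $u\in\set Y$},\\
  1&\text{otherwise}.
 \end{cases}
\end{align*}
If $\xi_u=0$, the cone inequalities at $u$ hold because $\omega_u\le w-1$ and
all entries are at least $1$. If $\xi_u=1$, all entries on $\set T_u$ are at
least $w-1$. The other entries of any row through $u$ then sum to at least
$2w-3\ge w=\omega_u$. Hence $\vo\in\set K(\mH)$, and
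\begin{align*}
 \ip\vg\vo\le V(\vg)+w\sum_{u\in\set Y}\gamma_u^+-a\sum_u\xi_u .
\end{align*}
The middle term has mean $O(n^{3/4}\ln n)$. The mean of $a\sum_u\xi_u$ is at
least $|\set E|a^{wt}\ge2e^{-bt}n$. Each $\xi_u$ depends on at most $wt$ entries
of $\vg$, and each entry affects at most $n^{1/4}+1$ of the $\xi_u$, so the
variance of this sum is $O(n^{5/4}\ln n)$. Since $e^{-bt}n\ge n^{4/5}$, the
inequalities of Markov and Chebyshev finish the proof.
\end{Proof}

\begin{Theorem}
\label{th:converse}
Let $\Gamma$ be $a$-tame with margin $\delta>0$. For every family of
$w$-matrices of rate at least $CA_w(t_\delta)$, the error probability of LP
decoding tends to one.
\end{Theorem}

\begin{Proof}
Let $t=\lfloor(t_\delta-2)/b\rfloor$. If $t<1$, then $t_\delta<b+2$ and the
statement is vacuous for large $C$. Otherwise $\delta<1$ and
$e^{-bt}\ge e\delta/(1+\delta)>\delta$. Moreover $t_\delta\le4bt$, so
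$A_w(t)\le4bA_w(t_\delta)$ by Lemma~\ref{lem:A}(a). For $C\ge12b$ we can apply
Lemma~\ref{lem:raise}, and $V(\vg)/n\to\delta$ in probability.
\end{Proof}

\section{Availability-Based Constructions of\\ Regular LDPC Codes}
\label{sec:construct}

Averaging over $L$ copies of a coordinate reduces the fluctuations of the
channel only to order $L^{-1/2}$. To reach an exponentially small margin we have
to cancel them exactly. An inner matrix will do this, apart from events of
probability exponentially small in $t$, and an outer matrix will absorb those
events. We first spread the repair groups evenly.

\begin{Lemma}
\label{lem:balance}
From a code of availability $t$ one obtains, by repeating coordinates, a code at
most three times as long that is \emph{balanced}: one can choose $t$ disjoint
repair groups for each coordinate so that no coordinate lies in more than $4wt$
chosen groups, counted with multiplicity.
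\end{Lemma}

\begin{Proof}
Let the length be $N$, and let $\set N(i)$ be the union of $t$ disjoint repair
groups of $i$. Let $\mathbf M$ be the stochastic matrix whose $i$-th row is
uniform on $\set N(i)$. The row vector
$\mathbf x=\sum_{s\ge0}2^{-s}\mathbf 1\mathbf M^s$ satisfies
$\mathbf x\ge\mathbf 1$, $\sum_ix_i=2N$ and $\mathbf x\mathbf M\le2\mathbf x$.
Make $\lceil x_i\rceil\le2x_i$ copies of $i$, at most $3N$ copies in all. Each
copy inherits the groups of $i$ and needs one copy of each of their members. The
number of requests for $j$ is at most
$2(w-1)t(\mathbf x\mathbf M)_j\le4wtx_j$. Distribute them evenly over the copies
of $j$.
\end{Proof}

\begin{Definition}
\label{def:inner}
Take a balanced code of length $N$ and availability $t$, and let $\set N(i)$ be
the union of the chosen groups of $i$. Let $L$ be a positive multiple of $w-1$
and let $\rho=\lceil2/a^4\rceil$. Replace coordinate $i$ by a \emph{cloud}
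$\set U_i$ of $L$ copies, and append a \emph{reservoir} $\set Z$ of $\rho LN$
zero coordinates. This is the \emph{inner code}. The rows of $\Hin$ are all its
dual codewords of weight $w$. They include
\begin{itemize}
\item[(R1)] any $w$ reservoir coordinates;
\item[(R2)] any two coordinates of one cloud together with any $w-2$ reservoir
coordinates;
\item[(R3)] any choice of one coordinate from each cloud indexed by
$\{i\}\cup\set G$, where $\set G$ is a group of $i$.
\end{itemize}
\end{Definition}

\begin{Definition}
\label{def:good}
Let $\vg$ be a real vector on the coordinates of $\Hin$. Let $P_i,Q_i,T_i$ be
the sums of $\gamma_u^+,\gamma_u^-,|\gamma_u|$ over $\set U_i$, and define
$P_{\set Z},Q_{\set Z}$ likewise. Put $\kappa=a^2/2$. Cloud $i$ is \emph{good} if
\begin{align*}
 Q_i>\kappa L,\quad P_i-Q_i>\kappa L,\quad P_i>2\max_{u\in\set U_i}\gamma_u,
\end{align*}
and \emph{bad} otherwise. Its \emph{load} is
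\begin{align*}
 \Lambda_i\triangleq\frac2t\sum_{j\text{ bad}:\ i\in\set N(j)}T_j .
\end{align*}
It is \emph{exceptional} if $\Lambda_i\ge\kappa L$ or if more than $t/2$ of its
chosen groups contain a bad cloud. Put $Y_i=T_i+\Lambda_i$ for exceptional clouds
and $Y_i=0$ for the others. The reservoir is \emph{ample} if
$Q_{\set Z}>\sum_iP_i$ and $P_{\set Z}>w\max_{u\in\set Z}\gamma_u^+$.
\end{Definition}

\begin{Lemma}
\label{lem:inner}
If the reservoir is ample and $V(\vg)\ge0$, then every $\vo\in\set K(\Hin)$
satisfies
\begin{align*}
 \ip\vg\vo\ge-\sum_iY_i
 \left(\omega(\set U_i)+w\,\frac{\omega(\set Z)}{|\set Z|}\right).
\end{align*}
\end{Lemma}

\begin{Proof}
We measure $\vo$ against a multiple of the vector of~\cite{VK}. Let $z$ be the
mean of the $w-1$ smallest entries of $\vo$ on $\set Z$, and let $z^*$ be the
largest entry there. By (R1), $s\triangleq(w-1)z-z^*\ge0$. An average in which no
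weight exceeds $1/(w-1)$ is at least the mean of the $w-1$ smallest entries.
Hence
\begin{align*}
 \sum_{u\in\set Z}\gamma_u\omega_u
 &\ge P_{\set Z}z-Q_{\set Z}z^*\\
 &=z\bigl(P_{\set Z}-(w-1)Q_{\set Z}\bigr)+sQ_{\set Z}.
\end{align*}
Call a cloud coordinate $u$ negative if $\gamma_u<0$ and positive otherwise, and
set
\begin{align*}
 e_u\triangleq
 \begin{cases}
  \omega_u-z+s/2&\text{if $u$ is positive},\\
  (w-1)z-\omega_u&\text{if $u$ is negative}.
 \end{cases}
\end{align*}
In both cases
\begin{align*}
 \gamma_u\omega_u=|\gamma_u|e_u+z\bigl(\gamma_u^+-(w-1)\gamma_u^-\bigr)
 -\tfrac s2\gamma_u^+ .
\end{align*}
Let $\sigma_i=\sum_{u\in\set U_i}|\gamma_u|e_u$. Summing over all coordinates and
using $Q_{\set Z}>\sum_iP_i$, we get
\begin{align}
 \ip\vg\vo\ge zV(\vg)+\sum_i\sigma_i\ge\sum_i\sigma_i. \label{eq:sigma}
\end{align}

The numbers $e_u$ satisfy two kinds of inequalities.
\begin{itemize}
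\item[(E1)] $e_u+e_{u'}\ge0$ if $u\ne u'$ lie in one cloud and are not both
negative.
\item[(E2)] The $e_u$ have a non-negative sum on every row of type (R3) with
exactly one negative coordinate.
\end{itemize}
For (E1) with $u$ negative, the row (R2) with the $w-2$ smallest reservoir
entries gives $\omega_u\le\omega_{u'}+(w-2)z$. For (E1) with both coordinates
positive, the row with the largest and the $w-3$ smallest reservoir entries gives
$z^*\le\omega_u+\omega_{u'}+(w-3)z$. Inequality (E2) follows from the cone
inequality at the negative coordinate.

Let cloud $i$ be good. Let $\alpha$ and $\beta$ be the minima of $e_u$ over its
positive and its negative coordinates, respectively. By (E1), $\alpha+\beta\ge0$,
so $h_i\triangleq\max(\alpha,\beta)\ge0$. We claim that
\begin{align}
 \sigma_i\ge\kappa Lh_i. \label{eq:good}
\end{align}
If $\alpha\ge0$, this follows from
$\sigma_i\ge(P_i-Q_i)\alpha+Q_i(\alpha+\beta)$. If $\alpha<0$, then by (E1) all
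positive coordinates but one have $e_u\ge|\alpha|$. The positive coordinates
therefore contribute at least
$(P_i-2\max_{u\in\set U_i}\gamma_u)|\alpha|\ge0$, and
$\sigma_i\ge Q_i\beta=Q_ih_i$.

Now let cloud $j$ be bad but not exceptional. At least $t/2$ of its groups
$\set G$ consist of good clouds. Given such a $\set G$ and $u\in\set U_j$, pick
one of the two minimizing coordinates in each cloud of $\set G$, so that the
resulting row through $u$ has exactly one negative coordinate. Then (E2) gives
$e_u\ge-\sum_{i\in\set G}h_i$. Averaging over these groups yields
\begin{align}
 \sigma_j\ge-\frac{2T_j}{t}\sum_{i\in\set N(j)\text{ good}}h_i. \label{eq:bad}
\end{align}

Finally, let $m_i=\omega(\set U_i)+w\,\omega(\set Z)/|\set Z|$. Since
$0\le s\le(w-1)z$ and $z\le\omega(\set Z)/|\set Z|$, we have $|e_u|\le m_i$ on
$\set U_i$. With~\eqref{eq:good} and~\eqref{eq:bad} this gives
\begin{align*}
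 \sum_i\sigma_i
 &\ge\sum_{i\text{ good}}(\kappa L-\Lambda_i)h_i
   -\sum_{i\text{ bad, exceptional}}T_im_i\\
 &\ge-\sum_iY_im_i ,
\end{align*}
and the lemma follows from~\eqref{eq:sigma}.
\end{Proof}

\begin{Lemma}
\label{lem:prob}
One can choose $L=L(w,a)$ so that the following holds whenever the entries of
$\vg$ are independent copies of an $a$-tame variable with margin $\delta\ge0$.
Every cloud is exceptional with probability at most $2e^{-c_0t}$, where
$c_0=a\kappa/8$. The probability that the reservoir is ample does not depend on
$t$ and tends to one as $N\to\infty$.
\end{Lemma}

\begin{Proof}
Tameness bounds all moments of $\Gamma$ in terms of $a$, and it gives
$\E\Gamma^-\ge a^2$ and $\E\Gamma^+\le a^{-2}$. As $\delta\ge0$, also
$\E\Gamma^+-\E\Gamma^-\ge a^2$. The claim about the reservoir follows from the
choice of $\rho$, the law of large numbers and the tail bound on $\Gamma$.

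Let $\pi$ be the probability that a cloud is bad. By Chebyshev's inequality, the
first two conditions for a good cloud fail with probability at most $C/L$. When
they hold, $P_i>2\kappa L$, so the third can fail only if some
$\gamma_u\ge\kappa L$. Hence $\pi\le C/L+Le^{-a\kappa L}/a$, which is as small as
we wish for large $L=L(w,a)$.

The groups of a cloud are disjoint, so the probability that more than $t/2$ of
them contain a bad cloud is at most $2^t(w\pi)^{t/2}\le e^{-t}$. Next, let
$X_j=T_j/L$ if $j$ is bad and $X_j=0$ otherwise. Jensen's inequality gives
$\E e^{aT_j/L}\le1/a$, so $\E e^{aX_j/2}\le1+\sqrt{\pi/a}$ by Cauchy--Schwarz.
The event $\Lambda_i\ge\kappa L$ says that a sum of at most $4wt$ independent
$X_j$ is at least $\kappa t/2$. Its probability is at most
$\exp(4wt\sqrt{\pi/a}-a\kappa t/4)\le e^{-c_0t}$.
\end{Proof}

The outer matrix has to keep pseudo-codewords from concentrating on rare events.
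The next lemma is a quantitative form of the asymptotic strength of~\cite{BA},
and its expansion argument follows~\cite{BGIKS}.

\begin{Lemma}
\label{lem:outer}
There are $r=r(w)>1$ and a family of $w$-matrices $\mB$ with rate at least $1/21$
and column weights at most $5$ such that, with $\ell$ denoting the length,
\begin{align*}
 \sum_vW_v\omega_v\le
 C\Bigl(\frac1\ell\sum_vW_v^r\Bigr)^{1/r}\sum_v\omega_v
\end{align*}
for all $\vo\in\set K(\mB)$ and all $W_1,\ldots,W_\ell\ge0$.
\end{Lemma}

\begin{Proof}
Let $k=4w-6\ge6$. There are $\alpha>0$ and a family of $(5,k)$-regular matrices
$\mB_0$, of length $\ell_0$, in which every set $\set S$ of at most
$\alpha\ell_0$ columns meets at least $\frac{15}4|\set S|$ rows. This is the
standard expansion of random regular graphs~\cite[Ch.~8]{RU}, which applies
because $\frac{15}4<5-1$.

Let $\vo\in\set K(\mB_0)$. Let $\set S'\supseteq\set S$ be the union of the rows
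that meet $\set S$, and suppose that $|\set S'|\le\alpha\ell_0$. For a row
$\set J$, let $\mu_{\set J}$ be the largest entry of $\vo$ on
$\set J\cap\set S'$, or $0$ if this set is empty. Applying expansion to the level
sets of $\vo$ in $\set S'$ and integrating gives
$\sum_{\set J}\mu_{\set J}\ge\frac{15}4\omega(\set S')$. Thus
\begin{align*}
 \sum_{\set J}\bigl(\omega(\set J\cap\set S')-\mu_{\set J}\bigr)
 \le\tfrac54\,\omega(\set S').
\end{align*}
All terms are non-negative. If $\set J$ meets $\set S$, the cone inequality shows
that its term is at least $\omega(\set J)/2$. The left side is therefore at least
$\frac52\omega(\set S)$, and $\omega(\set S')\ge2\omega(\set S)$. Since
$|\set S'|\le5k|\set S|$, iteration gives, for every set $\set S$,
\begin{align}
 \omega(\set S)\le C\Bigl(\frac{|\set S|}{\ell_0}\Bigr)^{\theta}\sum_v\omega_v,
 \qquad\theta=\frac1{\log_2(5k)}. \label{eq:spread}
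\end{align}

Split every row into parts of sizes $w-1$, $w-2$, $w-2$, $w-1$, and join each two
consecutive parts by a new column. The resulting $w$-matrix $\mB$ has dimension
at least $\ell_0/6$ and length $\ell\le\frac72\ell_0$. If $\vo\in\set K(\mB)$,
each new entry is at most the sum of the old entries on either side of it in the
split row. So the old entries form a vector of $\set K(\mB_0)$. Also, the mass of
$\vo$ on any set $\set S$ is at most $16$ times its mass on some set of at most
$k|\set S|$ old columns. Hence~\eqref{eq:spread} holds for $\mB$ too, with $\ell$
in place of $\ell_0$.

The $j$-th largest entry of $\vo$ is thus at most $C(j/\ell)^{\theta-1}$ times
the mean entry. Take $r=2/\theta$. Its conjugate exponent $r'$ satisfies
$(1-\theta)r'<1$, and H\"older's inequality gives the claim.
\end{Proof}

\begin{Theorem}
\label{th:achieve}
Let the entries of $\vg$ be independent copies of an $a$-tame variable $\Gamma$
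with margin $\delta>0$. There are an integer $\wcol$, depending on $w$ and the
law of $\Gamma$, and a family of $(\wcol,w)$-regular matrices of rate at least
$cA_w(t_\delta)$ for which the error probability of LP decoding tends to zero.
\end{Theorem}

\begin{Proof}
We set aside part of the margin, in the spirit of the LP excess of~\cite{BGU}.
Let $\eta=\min(\delta,1)/(2w)$ and $\vg'=\vg-\eta\mathbf 1$. The variable
$\Gamma-\eta$ is $(a/2)$-tame and has margin at least $\delta/2$. Let
$t=Kt_\delta$, with an integer $K=K(w,a)$ to be chosen. Balance a code of
availability $t$ and rate at least $A_w(t)/2$, take a direct sum of many copies
of it, and form $\Hin$ with the parameter $a/2$.

\emph{One inner block.} Let $\Omega$ be the event that, for $\vg'$, the reservoir
is ample and $V(\vg')\ge0$. Fix the number of copies so that
$\Pr(\Omega)\ge1-e^{-t}$. On $\Omega$, compute the $Y_i$ from $\vg'$, and put
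$W_u=Y_i$ for $u\in\set U_i$ and $W_u=w\sum_iY_i/|\set Z|$ for $u\in\set Z$.
Outside $\Omega$, put $W_u=|\gamma_u'|$. By Lemma~\ref{lem:inner}, in both cases
\begin{align}
 \ip{\vg'}\vo\ge-\sum_uW_u\omega_u
 \quad\text{for all $\vo\in\set K(\Hin)$}. \label{eq:W}
\end{align}
Minkowski's inequality gives
$\|T_i+\Lambda_i\|_{2r}\le(1+8w)L\|\Gamma-\eta\|_{2r}\le C$. So
$\|Y_i\|_r\le Ce^{-ct}$ by Cauchy--Schwarz and Lemma~\ref{lem:prob}. The
complement of $\Omega$ is handled in the same way. As $|\set Z|\ge N$, we get
$\|W_u\|_r\le Ce^{-ct}$ for every $u$.

\emph{The product.} Let $\mH$ have coordinates $(u,v)$, with a copy of $\Hin$ for
each fixed $v$ and a copy of $\mB$ from Lemma~\ref{lem:outer} for each fixed $u$.
Its code contains the product of the inner code and the code of $\mB$. That
product has rate at least $A_w(t)/(126(1+\rho)L)$, which is at least
$cA_w(t_\delta)$ by Lemma~\ref{lem:A}(a).

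Let $W_{u,v}$ be the variable $W_u$ in block $v$. For each $u$ these variables
are i.i.d., and the number of values of $u$ stays fixed as $\ell\to\infty$. So,
with probability tending to one, $(\ell^{-1}\sum_vW_{u,v}^r)^{1/r}\le Ce^{-ct}$
for all $u$. Then~\eqref{eq:W} and Lemma~\ref{lem:outer} give, for all
$\vo\in\set K(\mH)$,
\begin{align*}
 \ip\vg\vo\ge\sum_{u,v}(\eta-W_{u,v})\omega_{u,v}
 \ge(\eta-Ce^{-ct})\sum_{u,v}\omega_{u,v}.
\end{align*}
Since $t_\delta\ge1$ and $e^{-t_\delta}\le2w\eta$, the factor $\eta-Ce^{-ct}$ is
positive for a large enough $K=K(w,a)$.

\emph{Regularity.} We add rows orthogonal to the product code, which preserves
both the rate bound and decoding success. The column weights of $\mH$ are
constant on each cloud of each block, and they are at most some $D_0$ independent
of $\ell$. Let $\wcol=D=4wD_0$.

To raise the weights in a cloud by one, partition it into sets of size $w-1$ and
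complete each set to a row with one reservoir coordinate. Do this until all
clouds have weight $D$, running cyclically through the reservoir coordinates of
all blocks. Each of those is used at most $D/2$ times, so it now falls short of
$D$ by an amount between $D/4$ and $D$. These deficits sum to a multiple of $w$,
say $wm$, and $m\ge D$ for large $\ell$. List each reservoir coordinate
consecutively as many times as its deficit, and deal the list cyclically into $m$
new rows. Every row receives $w$ distinct coordinates, and every column now has
weight $D$.
\end{Proof}

\section{Consequences for the Threshold}
\label{sec:consequences}

\begin{Corollary}
\label{cor:iff}
Consider any symmetric channel with $\Pr(\Gamma<0)>0$. A family of $w$-matrices
with rate bounded away from zero and vanishing LP error probability exists if and
only if $\E\Gamma^+>(w-1)\E\Gamma^-$. It can then be taken regular, with constant
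column weight.
\end{Corollary}

\begin{Proof}
If $\delta>0$, then $\min(\Gamma,M)$ has positive margin for large $M$. It is
$a$-tame for small $a$, because $\E e^{-\Gamma}\le1$. Apply Th.~\ref{th:achieve}
to it, and recall that increasing $\vg$ preserves success.

If $\delta\le0$, then $\E|\Gamma|<\infty$. Choose $a$ with
$\Pr(\Gamma\le-a)\ge a$. By Lemma~\ref{lem:A}(c), any positive rate exceeds
$3A_w(t)$ for some fixed $t$. Since $V(\vg)/n\to\delta$ in probability,
Lemma~\ref{lem:raise} shows that the error probability tends to one.
\end{Proof}

\begin{Corollary}
\label{cor:bsc}
Let $\varepsilon_w(R)$ be the supremum of those $\varepsilon<1/2$ for which some
family of $w$-matrices of rate at least $R$ has vanishing LP error probability on
the BSC. For all sufficiently small $R>0$,
\begin{align*}
 e^{-CR^{-(w-1)}}\le\frac1w-\varepsilon_w(R)\le e^{-cR^{-1}\ln^\nu(1/R)} .
\end{align*}
For $w=3$ and $w=4$, as $R\to0$,
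\begin{align*}
 \frac1w-\varepsilon_w(R)
 =\exp\left(-\Theta\Bigl(\frac{\ln^{w-2}(1/R)}{R}\Bigr)\right).
\end{align*}
The same holds if only regular families with constant column weight are admitted.
\end{Corollary}

\begin{Proof}
Cor.~\ref{cor:iff} excludes $\varepsilon\ge1/w$. For $\varepsilon$ just below
$1/w$, Ex.~\ref{ex:channels} gives $t_\delta=-\ln(1/w-\varepsilon)+O(1)$. Such an
$\varepsilon$ is attainable if $R\le cA_w(t_\delta)$, by Th.~\ref{th:achieve},
and only if $R<CA_w(t_\delta)$, by Th.~\ref{th:converse}. Insert parts (b), (c)
and (d) of Lemma~\ref{lem:A} and solve for $t_\delta$.
\end{Proof}

At margin zero the rate must vanish. The necessary condition $V(\vg)>0$ can
nevertheless describe the decoder almost exactly for codes of nearly linear
dimension.

\begin{Theorem}
\label{th:critical}
Let $\Gamma$ be $a$-tame with margin $\delta=0$.
\begin{itemize}
\item[(a)] There is a family of $w$-matrices of dimension at least
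$cn(\ln\ln n)^\nu/\ln n$ such that, with probability tending to one, LP decoding
succeeds if and only if $V(\vg)>0$. Its success probability tends to $1/2$.
\item[(b)] For every family of $w$-matrices of dimension at least
$CnA_w(\lceil\ln n\rceil)$, the success probability tends to zero. For $w=3,4$
this dimension has the same order as the one in (a).
\end{itemize}
\end{Theorem}

\begin{Proof}
For (a), let $t\to\infty$. Balance the code of Lemma~\ref{lem:A}(b), and take a
direct sum of copies with total length $N$ between $e^{c_0t/2}$ and
$2e^{c_0t/2}$. The matrix $\Hin$ has $t=\Theta(\ln n)$, and hence the stated
dimension. By Lemma~\ref{lem:prob}, with probability tending to one the reservoir
is ample and no cloud is exceptional.

Suppose that this event occurs and that $V(\vg)>0$. These properties persist for
$\vg-\eta\mathbf 1$ when $\eta>0$ is small, since the inequalities involved are
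strict and good clouds stay good. Lemma~\ref{lem:inner} then gives
$\ip\vg\vo\ge\eta\sum_u\omega_u$ on the cone, so decoding succeeds. It always
fails if $V(\vg)\le0$, and $\Pr(V(\vg)>0)\to1/2$ by the central limit theorem.

For (b), apply Lemma~\ref{lem:raise} with $t=\lfloor(\ln n)/(5b)\rfloor$, which
Lemma~\ref{lem:A}(a) permits for large $C$. Here $e^{-bt}n\ge n^{4/5}$, whereas
$V(\vg)$ has mean zero and variance $O(n)$. The last assertion follows from
Lemma~\ref{lem:A}(b) and (d).
\end{Proof}

\begin{Example}
Take $w=3$ and the BSC with $\varepsilon=1/3$. Then $V(\vg)>0$ says that fewer
than $n/3$ bits are flipped. The matrix of all rows of weight three, considered
in~\cite{VK}, corrects exactly these patterns, but its code has dimension zero.
By Th.~\ref{th:critical}, the same decoding region can be had, up to a set of
vanishing probability, at dimension of order $n\ln\ln n/\ln n$ and at no larger
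order.
\end{Example}

For $w\ge5$ our results determine the best rate only in terms of $A_w$, whose
order we do not know. A binary linear locally correctable code with $w-1$ queries
has, after padding, availability linear in its length. By Th.~\ref{th:achieve},
an upper bound of $(\ln(1/\delta))^{-1+o(1)}$ on the rate under LP decoding would
therefore force such codes to have dimension $n^{o(1)}$. As far as we know, that
is open for four or more queries. We also do not know whether
Th.~\ref{th:achieve} remains true when girth six is required.

\section*{Appendix: Lemma~\ref{lem:A}(d) for $w=4$}

For $t$ proportional to the length, this is the dimension bound for three-query
locally correctable codes. It was obtained up to logarithmic factors
in~\cite{KM,AG}, and in sharp form by Janzer and Manohar, as reported
in~\cite{KW}. We need it for all lengths. We include a proof to keep the paper
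self-contained and claim no priority for it. The swap used below extends the
coupling of~\cite{IS}.

We may assume $t\ge400$. Let $g_1,\ldots,g_n$, spanning $\F_2^k$, be the columns
of a generator matrix of a code of availability $t$. Put $D=100$ and $p=D/t$, and
choose $\tau\le1/2$ with $\tau(1-\tau)=p$. Let $\set S_1,\set S_2,\ldots$ be
independent random sets that contain each coordinate independently with
probability $\tau$. Write $g(\set S)=\sum_{i\in\set S}g_i$, and let $\mu_s$ be the
law of $Z_s=g(\set S_1)+\cdots+g(\set S_s)$. Define
\begin{align*}
 \phi_{s,i}=\frac{\mu_s(Z_s+g_i)}{\mu_s(Z_s)}-1,\qquad
 \chi_s=\max_i\|\phi_{s,i}\|_2 .
\end{align*}
The variable $1+\phi_{s,i}$ is the conditional expectation, given $Z_s$, of the
likelihood ratio for flipping coordinate $i$ of $\set S_1$. These ratios are
independent, with mean $1$ and variance at most $1/p$. So for every set $\set I$,
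\begin{align}
 \Bigl\|\sum_{i\in\set I}\phi_{s,i}\Bigr\|_2^2\le|\set I|/p. \label{eq:absorb}
\end{align}

Fix $i$, with disjoint repair groups $\{x_j,y_j,z_j\}$, $1\le j\le t$, and let
$\set S=\set S_{s+1}$. Let $\alpha_j$ and $\beta_j$ indicate that
$\set S\cap\{x_j,y_j\}$ equals $\{x_j\}$ and $\{y_j\}$, respectively, and let
$\alpha=\sum_j\alpha_j$. Swapping $x_j$ for $y_j$ is a measure-preserving
bijection from $\{\alpha_j=1\}$ to $\{\beta_j=1\}$. It lowers $\alpha$ by one and
changes $g(\set S)$ by $g_i+g_{z_j}$. Inserting $1=\sum_j\alpha_j/\alpha$ on
$\{\alpha>0\}$ and swapping in each term, we get
$\E f(Z_{s+1}+g_i)=\E[Ff(Z_{s+1})]$ for every function $f$, where
\begin{align*}
 F&=\mathbf 1_{\{\alpha=0\}}(1+\phi_{s,i})+U+U',\\
 U&=\sum_j\frac{\beta_j}{\alpha+1},\qquad
 U'=\sum_j\frac{\beta_j\phi_{s,z_j}}{\alpha+1}.
\end{align*}
Thus $\phi_{s+1,i}=\E[F-1\mid Z_{s+1}]$ and $\|\phi_{s+1,i}\|_2\le\|F-1\|_2$.

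For $m=1,2$ let $\lambda_m=\E(X+1)^{-2}$ with $X\sim\mathrm{Bin}(t-m,p)$. From
\begin{align*}
 \tfrac1{(X+1)^2}\le\tfrac1{(X+1)(X+2)}+\tfrac3{(X+1)(X+2)(X+3)}
\end{align*}
we obtain $\lambda_1\le\lambda_2\le(1+3/D)/(t(t-1)p^2)\le2/D^2$. Hence
$\E U^2=tp\lambda_1+t(t-1)p^2\lambda_2\le1+5/D$. The swap also shows that
$\E U=\Pr(\alpha>0)\ge1-e^{-D}$, so $\|U-1\|_2\le0.23$. Since $\set S$ is
independent of $Z_s$, \eqref{eq:absorb} gives
\begin{align*}
 \|U'\|_2^2
 &\le p\lambda_1\sum_j\|\phi_{s,z_j}\|_2^2
   +p^2\lambda_2\Bigl\|\sum_j\phi_{s,z_j}\Bigr\|_2^2\\
 &\le2(\chi_s^2+1)/D.
\end{align*}
The first term of $F$ has norm at most $e^{-D/2}(1+\chi_s)$. Altogether,
$\chi_{s+1}\le\chi_s/5+2/5$. As $\chi_1\le\sqrt t/10$ by~\eqref{eq:absorb}, we
have $\chi_s\le1$ for $s=\lceil\ln t\rceil$.

For this $s$ and every $i$, the total variation distance between $Z_s$ and
$Z_s+g_i$ is at most $1/2$. Write $Z_s$ in a basis chosen among the $g_i$. The
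binary entropy function satisfies $h(x)\ge1-|1-2x|$, so each of the $k$
coordinates has entropy at least $1/2$ bit given the others. Therefore
$k/2\le H(Z_s)\le snh(\tau)$. Since $\tau\le200/t$, this gives
$k/n\le C(\ln t)^2/t$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{FWK} J.~Feldman, M.~J. Wainwright, and D.~R. Karger, ``Using linear
programming to decode binary linear codes,'' \emph{IEEE Trans. Inf. Theory},
vol.~51, 2005.

\bibitem{VK} P.~O. Vontobel and R.~Koetter, ``Bounds on the threshold of linear
programming decoding,'' arXiv:cs/0602087, 2006.

\bibitem{FMSSW} J.~Feldman, T.~Malkin, R.~A. Servedio, C.~Stein, and M.~J.
Wainwright, ``LP decoding corrects a constant fraction of errors,'' \emph{IEEE
Trans. Inf. Theory}, vol.~53, 2007.

\bibitem{DDKW} C.~Daskalakis, A.~G. Dimakis, R.~M. Karp, and M.~J. Wainwright,
``Probabilistic analysis of linear programming decoding,'' arXiv:cs/0702014.

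\bibitem{KV} R.~Koetter and P.~O. Vontobel, ``On the block error probability of
LP decoding of LDPC codes,'' arXiv:cs/0602086.

\bibitem{ADS} S.~Arora, C.~Daskalakis, and D.~Steurer, ``Message passing
algorithms and improved LP decoding,'' in \emph{Proc. STOC}, 2009.

\bibitem{HE} N.~Halabi and G.~Even, ``LP decoding of regular LDPC codes in
memoryless channels,'' arXiv:1002.3117.

\bibitem{BA} L.~Bazzi and H.~Audah, ``Impact of redundant checks on the LP
decoding thresholds of LDPC codes,'' arXiv:1411.7554.

\bibitem{GL} B.~Ghazi and E.~Lee, ``LP/SDP hierarchy lower bounds for decoding
random LDPC codes,'' arXiv:1410.4241.

\bibitem{TBF} I.~Tamo, A.~Barg, and A.~Frolov, ``Bounds on the parameters of
locally recoverable codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{LSW} H.~Ly, E.~Soljanin, and P.~Whiting, ``Majority-logic decoding of
binary locally recoverable codes: a probabilistic analysis,'' arXiv:2601.08765.

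\bibitem{BSV} E.~Ben-Sasson and M.~Viderman, ``Towards lower bounds on locally
testable codes via density arguments,'' \emph{Comput. Complexity}, vol.~21, 2012.

\bibitem{IS} E.~Iceland and A.~Samorodnitsky, ``On coset leader graphs of
structured linear codes,'' arXiv:1802.01184.

\bibitem{BGIKS} R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, and M.~J.
Strauss, ``Combining geometry and combinatorics: a unified approach to sparse
signal recovery,'' in \emph{Proc. Allerton Conf.}, 2008.

\bibitem{RU} T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}. Cambridge
University Press, 2008.

\bibitem{BGU} L.~Bazzi, B.~Ghazi, and R.~Urbanke, ``Linear programming decoding
of spatially coupled codes,'' arXiv:1301.6410.

\bibitem{KM} P.~K. Kothari and P.~Manohar, ``An exponential lower bound for
linear 3-query locally correctable codes,'' in \emph{Proc. STOC}, 2024.

\bibitem{AG} O.~Alrabiah and V.~Guruswami, ``Near-tight bounds for 3-query
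locally correctable binary linear codes via rainbow cycles,'' arXiv:2404.05864.

\bibitem{KW} P.~Kuang and Y.~Wang, ``Nearly tight bound for rainbow clique
subdivisions in properly edge-colored graphs and applications,''
arXiv:2602.08390.

\end{thebibliography}

\end{document}
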